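# Louvain from a Random Start in the Stochastic Block Model with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Louvain is a standard local search heuristic for graph clustering. Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic proved that a balanced variant of it, started from a random bisection, recovers two planted communities of size $n$ when $(p-q)/\sqrt p\ge n^{-1/6+\epsilon}$.

We treat any number $k$ of communities, use Louvain's own moves, and require only a polylogarithmic signal-to-noise ratio. For fixed $k$, one run from a random partition into $K$ parts converges in two sweeps, and its limiting probability of exact recovery tends to $1$ as $K$ grows. For arbitrary and unknown $k$, a vote among $O(\log N)$ single sweeps from random bipartitions recovers all communities of an $N$-vertex graph. This holds within a polylogarithmic factor of the Kesten–Stigum bound, even for $\sqrt N/\mathrm{polylog}\,N$ communities in a dense graph.

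## 1 Introduction

Much of the clustering done in practice is local search: start from some partition and move one element at a time while an objective improves. Worst-case analysis says little about such methods, since their objectives have many poor local optima. Planted models allow a sharper question: which local optimum does the search reach on a typical input?

**Modularity and the Louvain algorithm.** Louvain [5] sweeps through the vertices, moves each to the part that increases modularity most, and contracts the parts when no move is left. Cohen-Addad et al. [8] analyzed it in the Stochastic Block Model with two communities, replacing its moves by swaps that keep the parts balanced.

A new obstacle appears with three or more communities. Partitions that merge two communities are local optima, separated from the planted partition by an overlap gap [4]. We ask whether Louvain avoids these traps without any balancing, and how much signal it needs to do so.

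### 1.1 Our Results

The graph has $N=kn$ vertices, divided into communities $V_1,\dots,V_k$ of size $n$. Edges are independent, with probability $p$ inside a community and $q<p$ across communities. The expected degree and the signal-to-noise ratio are
$$d=(n-1)p+(N-n)q,\qquad \lambda=\frac{n(p-q)}{\sqrt d}.$$
We let $N\to\infty$ and assume
$$p\le 0.99,\qquad \lambda\ge\log^3N,\qquad \lambda=o(\sqrt n).\tag{1}$$
The last condition holds whenever $p-q\to0$.

By *$K$-start Louvain* we mean Louvain started from a uniformly random assignment of the vertices to $K$ parts (see Section 2).

**Theorem 1.1** (One Run). *Fix $k,K\ge2$ and assume (1). With probability $1-o(1)$, $K$-start Louvain makes no move after its second sweep, and its output splits no community. The output is exactly $\{V_1,\dots,V_k\}$ with probability $\beta(k,K)+o(1)$, where $\beta$ depends only on $k$ and $K$, and*
$$\beta(2,K)=1,\qquad \lim_{K\to\infty}\beta(k,K)=1\quad\text{for every }k.$$

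In particular, if $K\to\infty$ slowly enough, one run recovers any fixed number of communities with high probability. The next theorem lets $k$ grow.

**Theorem 1.2** (Many Communities). *There are absolute constants $\vartheta,C>0$ with the following property. Let $k=k(N)\ge2$ be arbitrary and assume (1). On the same graph, run the first sweep of $2$-start Louvain $\lceil C\log N\rceil$ times independently. For large $N$, with probability at least $1-N^{-2}$, the pairs of vertices separated in at most a fraction $\vartheta$ of the runs are exactly the pairs that share a community.*

Neither procedure is given $p$ or $q$, and the second needs no information about $k$. Theorem 1.2 applies, for instance, with $q=1/2$, $p-q=1/\log N$ and $\sqrt N/\log^4N$ communities. For fixed $k$, both theorems apply to graphs of degree $O(\log^6N)$.

The lower bound on $\lambda$ is close to the best possible. For $k=2$, exact recovery requires $\lambda=\Omega(\sqrt{\log N})$ [1, 17]. For $k\le N^{1/2-\epsilon}$, low-degree polynomials fail below the Kesten–Stigum bound $\lambda\asymp1$ [7].

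### 1.2 Comparison to Previous Work

Jerrum and Sorkin [15] analyzed the Metropolis algorithm for planted bisection, and Carson and Impagliazzo [6] analyzed hill-climbing. The closest result to ours is the cold start theorem of [8]. We extend it from two communities to many and remove the balancing. For $k=2$, our lower bound on $\lambda$ follows from $(p-q)/\sqrt p\ge\sqrt2\,n^{-1/2}\log^3N$, compared with $n^{-1/6+\epsilon}$ in [8].

For more communities, Cohen-Addad, Mallmann-Trenn and Saulpic [9] designed a parallel modularity algorithm that keeps its parts balanced. The public author response to [8] announces the exponent $1/4$ for a parallel variant with constant $k$. Bhamidi et al. [4] proved the overlap gap property for $k\ge3$ and suggested that balance may be crucial to these positive results. Theorem 1.1 shows that a random start with spare parts is enough.

We use several known ideas:

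- Amplifying the $\sqrt n$ imbalance of a random start is the approach of [10, 6, 8].
- Revealing only the degrees into classes of vertices is used for majority dynamics in [19, 13].
- Following a process by a differential equation is the method of [20].
- Combining runs is consensus clustering [16]; see also [3] for averaging dynamics.
- Starting with more clusters than needed is used for EM in [11].

The main new ingredients are a comparison of two communities that stays accurate at the $\sqrt n$ scale (Lemma 4.1) and the analysis of the limiting flow (Lemmas 4.4 and 4.5).

### 1.3 Roadmap

Section 2 defines the algorithm and the way we reveal the graph. Section 3 shows that a large imbalance leads to convergence. Section 4 shows how a random start produces one. The proofs are in the Supplementary Material (SuppMat).

## 2 Preliminaries and Notations

**The Louvain algorithm.** Let $m$ be the number of edges, $e(v,P)$ the number of neighbors of $v$ in $P$, and $\mathrm{vol}(P)$ the sum of the degrees in $P$. Each vertex draws an independent uniform *label* in $[K]$, and $P_a$ is the set of vertices whose current label is $a$. A uniformly random order $v_1,\dots,v_N$ is drawn and used in every sweep. The *score* of label $a$ at $v$ is
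$$S_a(v)=e(v,P_a)-\frac{\deg(v)\,\mathrm{vol}(P_a\setminus\{v\})}{2m}.$$
Moving $v$ from $P_b$ to $P_a$ changes the modularity by $(S_a-S_b)/m$.

A visited vertex takes a label of maximum score. In a tie it prefers its own label, and then the smallest. The scores sum to $\deg(v)^2/2m$, so a vertex only ever moves to a part containing one of its neighbors, as in [5]. After a sweep without moves, the parts are contracted and the procedure is repeated from singletons on the contracted graph. The algorithm stops if no contracted vertex moves.

**Parameters.** Put $L=\log N$ and
$$\nu=\sqrt{L/n},\quad \varepsilon=L^{-5/4},\quad \sigma^2=\frac{np(1-p)+(N-n)q(1-q)}K,\quad h=\frac{p-q}\sigma,\quad \eta=\frac hk .$$
Since $\lambda^2\le2np\le4d$, assumption (1) gives $n,d=\Omega(L^6)$, $\nu=O(L^{-5/2})$ and $\nu^2\le p$. It also gives $\sigma^2=\Theta(d)$, $h=\Theta(\lambda/n)=O(L^{-3})$ and $\eta=\Theta(\lambda/N)$.

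Time $t$ counts visits. Unless stated otherwise, $t\le(1-\delta)N$ for a fixed $\delta\in(0,1/100]$. We write *w.o.p.* for "with probability at least $1-N^{-D}$", where the constant $D$ can be prescribed. Implicit constants may depend on $K,\delta,D$. They depend on $k$ only when $k$ is declared fixed.

**Imbalance.** Let $n_{c,a}=|V_c\cap P_a|$. The *imbalance* of community $c$ is the vector $y_c(t)\in\mathbb R^K$ given by
$$y_{c,a}=h\,(n_{c,a}-|P_a|/k).$$
The matrix $Y=(y_{c,a})$ lies in the space $\mathcal H$ of $k\times K$ matrices with zero row and column sums. The *leader* of $y_c$ is the index of its largest entry. Its *margin* is the difference between its two largest entries.

**Guessing the volumes.** The initial volumes depend on the whole graph. To avoid conditioning on them, we replace them by a fixed integer guess $(w_1,\dots,w_K)$, and replace $2m$ by $w_*=\sum_aw_a$. When a vertex moves, the guessed volumes $w_a(t)$ are updated by its true degree. With the correct guess, this process is Louvain.

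A guess is *admissible* if $w_a=d|P_a(0)|+O(\sqrt{NdL})$ for all $a$. The correct guess is admissible w.o.p. There are at most $(N^2+1)^K$ guesses, so a statement that holds w.o.p. for each admissible guess also holds w.o.p. for the correct one. We therefore work with one fixed admissible guess.

**Revealing the graph.** Let $A_{uv}$ be the edge indicators and $p_{uv}$ their means. Let $p_{uc}=p$ if $u\in V_c$, and $p_{uc}=q$ otherwise. For a *class* $\gamma=(c,b)$, let $U_\gamma(t)$ be the set of unvisited vertices of $V_c$ with label $b$.

The $\sigma$-field $\mathcal F_t$ records the initial labels, the vertices $v_1,\dots,v_t$, the edges among them, and the counts $e(u,U_\gamma(t))$ for visited $u$. These fields increase with $t$, and $\mathcal F_t$ determines the first $t$ steps. For visited $u$, put
$$\pi_{u\gamma}=\frac{e(u,U_\gamma)}{|U_\gamma|},\qquad \xi_{u\gamma}=\pi_{u\gamma}-p_{uc},\qquad B_{\gamma,a}=\sum_{u\in P_a\text{ visited}}\xi_{u\gamma}.$$
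The vector $B_\gamma$ measures the bias caused by earlier decisions.

Given $\mathcal F_t$, the neighborhoods of the visited vertices in the sets $U_\gamma$ are independent uniform subsets of known sizes. So if the next vertex is $v\in U_\gamma$, its edge indicators are independent. Their means are $\pi_{u\gamma}$ for visited $u$ and $p_{uv}$ for unvisited $u$. The vector $X=(e(v,P_a))_a$ therefore has mean
$$\mu_a=q|P_a|+(p-q)n_{c,a}-p\mathbf 1_{a=b}+B_{\gamma,a}=\frac{d|P_a|}N+\sigma y_{c,a}+B_{\gamma,a}+O(1).\tag{2}$$

Write the new label of $v$ as a unit vector $g(X)$. The function $g$ depends on $\mathcal F_t$ and $b$, but *not on $c$*. Let $f^\gamma=\mathbb E\,g(X)$, let $f_c=\frac1K\sum_bf^{(c,b)}$, and let $\bar f$ be the average of the $f_c$. SuppMat A shows that
$$y_c(t+1)-y_c(t)=\eta\big(f_c-\bar f+O(\nu)\big)+\zeta_c(t+1),\tag{3}$$
where the $\zeta_c$ are martingale differences. For deterministic weights $s_i\in[0,1]$, they satisfy w.o.p.
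$$\Big|\sum_is_i\zeta_c(i)\Big|=O\Big(\sqrt{hL\,\eta\textstyle\sum_is_i^2}+hL\Big).\tag{4}$$

## 3 Warm Start

This section starts from a margin that is a large constant, which corresponds to an excess of order $n/\lambda$ vertices. We first show that the bias cannot override such a margin.

**Lemma 3.1** (proved in SuppMat B). *W.o.p., for all $t$ and $\gamma=(c,b)$, we have $|B_\gamma(t)|=O((t/N+\nu)\sqrt d)$. Moreover, if $y_c(t)$ has leader $a$ and margin $r$, then $f^\gamma_a\ge1-Ce^{-r/C}$.*

Large margins then keep growing, provided the communities do not all want the same label.

**Lemma 3.2** (proved in SuppMat B). *For each $\alpha>0$ there is $R=R(\alpha)$ such that w.o.p. the following holds. Suppose that at some time $t_1\le N/(2L)$, each community $c$ in a set $\mathcal C$ has margin at least $R$ and leader $a(c)$. Suppose also that, for every label $a$, at least $\alpha k$ members of $\mathcal C$ have $a(c)\ne a$. Then, for each $c\in\mathcal C$, every vertex of $V_c$ visited during $[N/L,(1-\delta)N]$ takes label $a(c)$.*

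The second sweep corrects the vertices that were visited too early.

**Lemma 3.3** (proved in SuppMat B). *Fix $k$. W.o.p. the following holds for every non-constant map $a:[k]\to[K]$. Suppose that, for all $c$, every vertex of $V_c$ visited during $[N/L,N/2]$ takes label $a(c)$. Then all of $V_c$ has label $a(c)$ after two sweeps, and Louvain makes no further move.*

## 4 Cold Start

At first the imbalance is tiny, and it changes the law of a vertex's decision much less than ties and bias do. However, those effects are almost the same for all communities, so they cancel in (3). What remains grows exponentially and produces large margins after $O(NL/\lambda)$ visits, early in the first sweep.

### 4.1 The Probability of a Move

Let $W$ be a standard Gaussian vector in $\mathbb R^K$, and define
$$F_a(y)=\mathbb P\big[a=\arg\max_b(y_b+W_b)\big],\qquad \kappa=\frac{\mathbb E\max_bW_b}{K-1}.$$
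The map $F$ is analytic with bounded derivatives, and $\partial_bF_a(y)=\mathbb E[W_b\mathbf 1\{a\text{ is the argmax}\}]$. By symmetry, $F_a(y)=1/K+\kappa y_a+O(|y|^2)$ when $\sum_by_b=0$.

**Lemma 4.1** (proved in SuppMat C). *Fix $C_0$. W.o.p., for all $t\le C_0L/\eta$ and all $c,c'$, we have $f_c=F(y_c)+O(\varepsilon)$ and*
$$f_c-f_{c'}=F(y_c)-F(y_{c'})+O\Big(\varepsilon\max_{i\le t}|y_c(i)-y_{c'}(i)|+\nu\Big).$$

### 4.2 From Imbalance $\sqrt n$ to $n/\lambda$

Let $Z_{c,a}=(n_{c,a}(0)-n/K)/\sqrt{n/K}$. Let $\bar Z$ be the average of the rows $Z_c$, and put $Z^\circ_c=Z_c-\bar Z$. Then
$$Y(0)=x_0Z^\circ,\qquad x_0=h\sqrt{n/K}=\Theta(\lambda/\sqrt n)=o(1).$$
Put $x_t=x_0e^{\kappa\eta t}$. Let $t_0$ be the first time with $x_t\ge1/L$. For a constant $\rho\ge1$, let $t_\rho$ be the first time with $x_t\ge\rho$. Then $t_\rho=O(L/\eta)=O(N/L^2)$.

**Lemma 4.2** (proved in SuppMat C). *W.o.p., uniformly in $c$ and $t\in[t_0,t_\rho]$,*
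$$y_c(t_0)=x_{t_0}\big[Z_c^\circ+o(1)(1+|Z_c|+\mathrm{avg}_j|Z_j|)\big],\tag{5}$$
$$y_c(t)=y_c(t_0)+\eta\sum_{i=t_0}^{t-1}\big[F(y_c(i))-\mathrm{avg}_jF(y_j(i))\big]+o(x_{t_0}).\tag{6}$$

Thus $Y$ follows the flow on $\mathcal H$ given by
$$\dot y_c=F(y_c)-\mathrm{avg}_jF(y_j).\tag{7}$$
Its linear part at $0$ is $\kappa\,\mathrm{Id}$, which has no resonances. By Poincaré's theorem [2, Chapter 5], the flow is analytically conjugate to its linear part near $0$. Extending the conjugacy along the flow gives a diffeomorphism $\Lambda$ from $\mathcal H$ onto an open subset of $\mathcal H$. It satisfies $\Lambda(z)=z+O(|z|^2)$, and each curve $\tau\mapsto\Lambda(e^{\kappa\tau}z)$ solves (7).

**Lemma 4.3** (proved in SuppMat C).

1. *Fix $k,\rho,M$. W.o.p., if $|Z|\le M$ then $Y(t_\rho)=\Lambda(\rho Z^\circ)+o(1)$.*
2. *Let $K=2$, and call $c$ typical if $\delta\le|Z_{c,1}|\le1/\delta$. For each $R$ there are $\rho,k_0$ such that, for $k\ge k_0$, some event $\mathcal E$ determined by the initial labels has the following properties. Its probability is at least $1-\delta$. On $\mathcal E$, each sign of $Z_{c,1}$ is taken by at least $k/3$ typical communities. W.o.p., if $\mathcal E$ holds, then every typical $c$ has margin at least $R$ at time $t_\rho$, with the same leader as $Z_c$.*

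### 4.3 From Imbalance $n/\lambda$ to Convergence

Two things could still go wrong. A community could remain undecided between two labels, or two communities could choose the same label. The first has probability zero, because the flow expands volume near ties.

**Lemma 4.4** (proved in SuppMat C). *For almost every $z\in\mathcal H$, all margins of $\Lambda(\rho z)$ tend to infinity with $\rho$. The leaders are eventually given by a fixed non-constant map $a_z:[k]\to[K]$.*

Define $\beta(k,K)$ as the probability that $a_z$ is injective when $z$ is a standard Gaussian in $\mathcal H$. In particular $\beta(2,K)=1$. For large $K$, each community starts with a few labels on which it alone is strongly over-represented, and we show that one of these wins.

**Lemma 4.5** (proved in SuppMat C). *For fixed $k$, $\beta(k,K)\to1$ as $K\to\infty$.*

SuppMat D deduces both theorems from these lemmas.

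## 5 Limitations

As in [8], the start is a random partition rather than singletons, and the communities have equal sizes. For fixed $k$, assumption (1) leaves out a constant gap $p-q$. We give no rate in Lemma 4.5, and for growing $k$ we need several runs and a vote. We have not optimized the power of the logarithm.

# Supplementary Material

## A Auxiliary Claims

**Lemma A.1.** *W.o.p. the correct guess is admissible, all degrees are $d+O(\sqrt{dL})$, and $\sum_v|\deg v-d|=O(N\sqrt d)$. Moreover, for all $\gamma=(c,b)$:*

- *(R1) $|U_\gamma(t)|=(1-t/N)n/K+O(\nu n)$ for all $t\le N$.*
- *(R2) For $t\le(1-\delta)N$ and visited $u$, we have $\xi_{u\gamma}^2=O(\nu^2(\pi_{u\gamma}+p_{uc}))$. Also $\sum_u\pi_{u\gamma}\le2d$.*

*In particular $\pi_{u\gamma}=O(p)$, $|\xi_{u\gamma}|=O(\nu\sqrt p)$ and $\sum_u\xi_{u\gamma}^2=O(\nu^2d)$.*

*Proof.* The labels and the order are independent of the graph. The bounds on volumes, degrees, $|U_\gamma|$ and $\xi_{u\gamma}$ are therefore Chernoff–Bernstein bounds. The sum $\sum_u\pi_{u\gamma}$ is at most the average degree in $U_\gamma$.

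For fixed signs, $\sum_v\pm(\deg v-d)$ is a sum of independent bounded terms with total variance $O(Nd)$. For large $C$, it exceeds $CN\sqrt d$ with probability at most $e^{-N}$. Take a union bound over the $2^N$ choices of signs. ∎

We stop the process as soon as one of these bounds fails, with the degree bounds restricted to visited vertices. This is a stopping time, and w.o.p. it is never reached. Each visit changes $w_a(t)-d|P_a|$ by at most $|\deg v-d|$, so
$$\frac{w_a(t)}{w_*}=\frac{|P_a|}N+O(d^{-1/2})\Big(\sqrt{L/N}+\min\{1,t\sqrt L/N\}\Big).\tag{8}$$

We use Freedman's inequality [12] in the following form. A martingale with increments bounded by $J$ and total conditional variance at most $V$ is $O(\sqrt{VL}+JL)$ w.o.p. By truncation, this remains true for at most $N$ polynomially bounded increments, if $J\ge1/N$ and each increment is at most $J$ w.o.p. given the past.

*Proof of (3) and (4).* By (R1), the next vertex lies in any given class with probability $(1+O(\nu))/(kK)$. So the vector $(hn_{c,a})_a$ has drift $\eta(f_c-K^{-1}\mathbf 1+O(\nu))$. Its increments are $O(h)$, with conditional variance $O(h^2/k)=O(h\eta)$. Apply Freedman's inequality to each community and subtract the average. ∎

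The next lemma concerns sums $X=\sum_iI_i\mathbf e_{a_i}$, where the $I_i$ are independent Bernoulli$(\pi_i)$ variables and every coordinate of $X$ has variance $\Omega(d)$. Write $\nabla_ag(x)=g(x+\mathbf e_a)-g(x)$, and let $X^{-i}$ be $X$ without its $i$-th term. Conditioning on $I_i$ gives
$$\mathrm{Cov}(I_i,g(X))=\pi_i(1-\pi_i)\,\mathbb E\nabla_{a_i}g(X^{-i}).\tag{9}$$

**Lemma A.2.** *Let $|g|\le1$.*

1. *For $j\le3$, $\ \mathbb E\nabla_{b_1}\cdots\nabla_{b_j}g(X)=O(d^{-j/2})$.*
2. *$\mathbb E\nabla_ag(X)=\mathrm{Cov}(X_a,g(X))/\mathrm{Var}X_a+O(1/d)$.*
3. *Let $X'$ be another such sum, with the same $a_i$ and parameters $\pi_i'$. Let $\mu,\mu'$ be the two means, and let $X^r$ have parameters $r\pi_i+(1-r)\pi_i'$. Put $\Xi=\sum_i|\pi_i-\pi_i'|\max(\pi_i,\pi_i')$. Then*
$$\mathbb Eg(X)-\mathbb Eg(X')=\sum_a(\mu_a-\mu_a')\int_0^1\mathbb E\nabla_ag(X^r)\,dr+O(\Xi/d),$$
$$\mathbb E\nabla_bg(X)-\mathbb E\nabla_bg(X')=O(|\mu-\mu'|/d+\Xi/d^{3/2}).$$

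*Proof.* A Bernoulli sum of variance $\Omega(d)$ is unimodal, and its atoms have mass $O(d^{-1/2})$. So the first difference of its mass function has $\ell^1$ norm $O(d^{-1/2})$. Split each coordinate of $X$ into three independent sums of variance $\Omega(d)$. Summing by parts, with each difference placed on a separate summand, proves part 1.

Consequently,
$$\mathbb E\nabla_{a_i}g(X)-\mathbb E\nabla_{a_i}g(X^{-i})=\pi_i\,\mathbb E\nabla_{a_i}^2g(X^{-i})=O(\pi_i/d).$$
Summing (9) over the $i$ with $a_i=a$ now gives part 2.

For part 3, the variances of $X^r$ are $\Omega(d)$ by concavity. The derivative of $\mathbb Eg(X^r)$ in $r$ is $\sum_i(\pi_i-\pi_i')\mathbb E\nabla_{a_i}g((X^r)^{-i})$. Insert the last display and integrate. The same calculation with $\nabla_bg$ in place of $g$ gives the second estimate. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* A visit to $v$ changes $B_{\gamma,a}$ in two ways.

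First, if $v\in U_\gamma$, which has probability $O(1/k)$, the existing terms change by
$$\sum_{u\in P_a\text{ visited}}\frac{\pi_{u\gamma}-A_{uv}}{|U_\gamma|-1}.$$
This has mean zero and variance $O(d/n^2)$, and it is $O(\sqrt{dL}/n)$ w.o.p.

Second, the term $g_a(X)\xi_{v\gamma}$ is added. Its second moment is $O(p_{vc}/n)$, and w.o.p. it is $O(\nu\sqrt p)=O(\sqrt{dL}/n)$. Its mean is
$$T_a(v,\gamma)=\mathrm{Cov}(A_{uv},g_a(X)),\qquad\text{for any }u\in U_\gamma\setminus\{v\}.\tag{10}$$
By (9) and Lemma A.2, $T_a(v,\gamma)=O(p_{vc}/\sqrt d)$.

The average of $p_{vc}$ over unvisited $v$ is $O(d/N)$. Hence $B_\gamma$ has drift $O(\sqrt d/N)$ per step and total conditional variance $O(d/n)$. By Freedman's inequality, w.o.p.
$$\text{the martingale part of }B_\gamma\text{ is }O(\nu\sqrt d).\tag{11}$$
This proves the first claim.

Next, $\deg v=\sum_aX_a=d+O(\sqrt d+|X-\mu|)$, and $\deg(v)^2/w_*\le2\deg(v)/d$. With (2) and (8), these give
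$$S_a=\sigma y_{c,a}+O(\sqrt d+|X-\mu|).$$
Bernstein's inequality gives $\mathbb P[|X-\mu|\ge s\sqrt d]\le Ce^{-s/C}$, and the second claim follows. ∎

*Proof of Lemma 3.2.* Choose $R\ge2$ with $Ce^{-(R-1)/C}\le\alpha/8$. Suppose that all communities in $\mathcal C$ still have their leaders, with margins at least $R-1$. For $c\in\mathcal C$ and $b\ne a(c)$, Lemma 3.1 gives
$$f_{c,a(c)}-f_{c,b}\ge1-\alpha/4,\qquad \bar f_{a(c)}\le1-\alpha+\alpha/8.$$
So the drift of $y_{c,a(c)}-y_{c,b}$ is at least $\alpha\eta/2$.

Apply (4) to all time intervals. The noise accumulated since $t_1$ is then $o(1)(1+\eta(t-t_1))$. By induction on $t$, the leaders persist and the margins are at least $R-1+\alpha\eta(t-t_1)/4$.

For $t\ge N/L-1$, this is $\Omega(\lambda/L)=\Omega(L^2)$. By Lemma 3.1 and a union bound, w.o.p. every vertex visited while its community has margin at least $L^{3/2}$ takes the leading label. ∎

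*Proof of Lemma 3.3.* Let $H$ be the first half of the order. Define the *ideal continuation* from time $N/2$ to the end of the third sweep by giving each visited vertex of $V_c$ the label $a(c)$. We claim that at every visit of this continuation, and for every label $b$,
$$e(v,P_b)=\sum_{u\in P_b\setminus\{v\}}p_{uv}+O(\sqrt{dL}).\tag{12}$$

Let $H'$ consist of the vertices of $H\setminus\{v\}$ not yet visited a second time. The labels outside $H'\cup\{v\}$ are determined by the initial labels, the order and the map $a$. Bernstein's inequality and a union bound over $a$ handle their contribution to (12). The set $H'$ is nonempty in only two cases.

- *The first sweep, where $v\notin H$ and $H'=H$.* Condition on $\mathcal F_{N/2}$, and let $\gamma$ be the class of $v$. The deviation contributed by $H$ is $B_{\gamma,b}+O(\sqrt{dL})$, which is $O(\sqrt{dL})$ by Lemma 3.1.
- *The second sweep, with $v\in H$.* Here $H'$ is the part of $H$ after $v$. Follow the sum of $(A_{uv}-p_{uv})\mathbf 1\{u\text{ takes }b\}$ as $u$ runs through $H'$ in the first sweep. By (9), Lemma A.2 and (R2), each term has conditional mean $O(p/\sqrt d+\nu\sqrt p)$ and variance $O(p)$. Since $k$ is fixed, $Np=O(d)$, and Freedman's inequality bounds the sum by $O(\sqrt{dL})$.

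This proves (12). With the degree bounds, it gives $S_b(v)=\sigma y_{c,b}+O(\sqrt{dL})$ for $v\in V_c$.

Let $x=\min(t/N,1)\ge1/2$. By (R1), the ideal continuation satisfies
$$n_{c,b}=(1-x)n/K+xn\mathbf 1_{b=a(c)}+o(n).$$
Since $a$ is non-constant, for $b\ne a(c)$ we get
$$\sigma(y_{c,a(c)}-y_{c,b})\ge\frac{(p-q)n}{3k}=\frac{\lambda\sqrt d}{3k}.$$
This dominates the error. By induction Louvain follows the ideal continuation, and its third sweep makes no move.

Finally, merging two nonempty parts $P,P'$ changes the modularity by a positive multiple of
$$e(P,P')-\frac{\mathrm{vol}(P)\mathrm{vol}(P')}{2m}=-\frac{p-q}k|P||P'|+O(N\sqrt{dL})<0.$$
So no contracted vertex moves. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

Here $t/N=O(L^{-2})$. Fix $c,c'$ and write
$$\Delta=|y_c-y_{c'}|,\qquad \Gamma=\max_b|B_{(c,b)}-B_{(c',b)}|/\sigma.$$

**Step 1: matching two vertices.** Take $v\in U_{(c,b)}$ and $v'\in U_{(c',b)}$, with count vectors $X,X'$. They have the same decision function $g$ and the same number of Bernoulli terms in each coordinate.

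Match the terms within each coordinate so that their unconditional parameters, $p$ or $q$, agree as often as possible. They then disagree for $\sum_a|n_{c,a}-n_{c',a}|$ pairs. Both parameter vectors have $\ell^2$ norm $O(\sqrt d)$, and both vectors $\xi$ have norm $O(\nu\sqrt d)$. By (2) and Cauchy–Schwarz,
$$\mu-\mu'=\sigma(y_c-y_{c'})+O(\sigma\Gamma),\qquad \Xi=O(\sqrt d\,\Delta+\nu d).\tag{13}$$

**Step 2: Gaussian approximation.** Put $y^r=ry_c+(1-r)y_{c'}$. We show that
$$\mathbb Eg(X^r)=F(y^r)+O(\varepsilon),\qquad \sigma\,\mathbb E\nabla_ag(X^r)=\partial_aF(y^r)+O(\varepsilon).\tag{14}$$

By (R1), every $n_{j,a}$ equals $(1+O(L^{-2}))n/K$. Since $|\xi_{u\gamma}|\le\xi_{u\gamma}+2p_{uc}$, Lemma 3.1 and (R1) give $\sum_u|\xi_{u\gamma}|=O(L^{-2}d)$. Hence $\mathrm{Var}X_a^r=\sigma^2(1+O(L^{-2}))$.

Let $\hat X$ be $X^r$ with each coordinate standardized. The $L^1$ Berry–Esseen theorem [14] bounds the Wasserstein distance between a standardized independent sum and a standard normal by the sum of the standardized third absolute moments. It yields a coupling with $\mathbb E|\hat X-W|=O(d^{-1/2})=O(L^{-3})$.

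Except with probability $O(L^{-3/2})$, we have $|\hat X-W|\le L^{-3/2}$ and $|W|\le\sqrt L$. In that case (2), (8) and Lemma 3.1 give
$$\frac{S_a}\sigma=y_a^r+W_a-\frac{\sum_jX_j^r-d}{K\sigma}+O(L^{-3/2}).$$
The third term does not depend on $a$. The two largest entries of $y^r+W$ lie within $s$ of each other with probability $O(s)$. So the decision differs from $\arg\max(y^r+W)$ only on an event of probability $O(L^{-3/2})$.

The integral of $|W|$ over that event is $O(L^{-3/2}\sqrt{\log L})=O(\varepsilon)$. This gives the first part of (14), and also $\mathbb E[\hat X_ag(X^r)]=\partial_aF(y^r)+O(\varepsilon)$. Lemma A.2(2) gives the second part.

**Step 3: the biases nearly cancel.** Let $\gamma=(c,b)$ and $\gamma'=(c',b)$. By (10), the drift of $B_\gamma-B_{\gamma'}$ is the average of $T(v,\gamma)-T(v,\gamma')$ over unvisited $v$. This difference is zero for $v\notin V_c\cup V_{c'}$, because the two edges in (10) have the same parameter and enter the same coordinate of $X$.

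Now take $v\in U_{(c,b')}$ and $v'\in U_{(c',b')}$. Compare $T(v,\gamma)$ with $T(v',\gamma')$, and $T(v',\gamma)$ with $T(v,\gamma')$. In each comparison, (9) deletes a term with the same label and parameter from both count vectors, so (13) still applies. By Lemma A.2(3), each difference is $O(p\,d^{-1/2}(\Delta+\Gamma+\nu))$.

Each of these classes is chosen with probability $(1+O(\nu))/(kK)$, and $T=O(p/\sqrt d)$. Since $p/k=O(d/N)$, the drift is $O(\sqrt d\,(\Delta+\Gamma+\nu)/N)$. With (11), we obtain
$$\Gamma(t)\le C\nu+\frac{Ct}N\max_{i<t}\big(\Delta(i)+\Gamma(i)\big).$$
As $t/N=O(L^{-2})$, it follows that $\Gamma(t)=O(\nu+L^{-2}\max_{i\le t}\Delta(i))$.

**Step 4: conclusion.** Insert (13) and (14) into Lemma A.2(3). The main term integrates to $F(y_c)-F(y_{c'})$, and the error is $O(\varepsilon\Delta+\Gamma+\nu)$. Use Step 3 and average over $b$. The estimate $f_c=F(y_c)+O(\varepsilon)$ follows from (14) at $r=1$. ∎

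### C.2 Proof of Lemma 4.2

Write $\Delta_t=y_c(t)-y_{c'}(t)$, now a vector. By (3), Lemma 4.1 and the expansion of $F$,
$$\Delta_{t+1}=e^{\kappa\eta}\Delta_t+\eta\,O\Big(\big(\varepsilon+\max_j|y_j(t)|\big)\max_{i\le t}|\Delta_i|+\nu\Big)+\zeta_c(t+1)-\zeta_{c'}(t+1).$$
Divide by $x_{t+1}$ and sum. By (4), the noise contributes $O((\sqrt{hL}+hL)/x_0)=O(\sqrt{L/\lambda}+L/\sqrt n)=o(1)$. The terms $\nu$ contribute $O(\nu/x_0)=O(\sqrt L/\lambda)=o(1)$.

We have $\varepsilon\eta t_0=O(\varepsilon L)=o(1)$. As long as $t\le t_0$ and $\max_j|y_j(i)|=O(\sqrt L\,x_i)$ for $i<t$, we also have $\eta\sum_{i<t}\max_j|y_j(i)|=O(L^{-1/2})$. Therefore
$$\big|\Delta_t/x_t-(Z_c-Z_{c'})\big|\le o(1)\big(1+\max_{i<t}|\Delta_i|/x_i\big).$$
Since $\max_j|Z_j|=O(\sqrt L)$ and $\sum_jy_j=0$, induction on $t$ maintains the assumed bound on the $y_j$. It also shows that the left side is $o(1)(1+|Z_c-Z_{c'}|)$. Averaging over $c'$ gives (5).

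For (6), note that $\eta(t_\rho-t_0)=O(\log L)$. By (3), (4) and Lemma 4.1, the error is $O(\varepsilon\log L)+O(\sqrt{hL\log L}+hL)$. The first term is $o(1/L)$ and the second is $o(x_0)$, so both are $o(x_{t_0})$. ∎

### C.3 Proof of Lemma 4.3

**Part 1.** The sequence $\tilde Y(t)=\Lambda(x_tZ^\circ)$ is $O(x_t)$. It also satisfies (5) and (6), since its discretization error is $O(\eta\log L)=o(1/L)$.

While $|Y-\tilde Y|\le x_t$, the field (7) has Lipschitz constant at most $\kappa+Cx_t$ between the two points. Gronwall's inequality gives
$$|Y(t)-\tilde Y(t)|\le o(x_{t_0})\exp\Big(\eta\sum_{i=t_0}^{t-1}(\kappa+Cx_i)\Big)=o(x_t).$$
So the bound persists until $t_\rho$, where $x_{t_\rho}=\rho+o(1)$.

**Part 2.** Identify $y_c$ and $Z_c$ with their first coordinates. Let $\Phi$ be the normal distribution function, and put
$$\psi(y)=F_1(y,-y)-\tfrac12=\Phi(\sqrt2y)-\tfrac12,\qquad \psi_0(y)=\psi(y)-\kappa y.$$
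Both functions are odd, with $0<\psi'\le\kappa$ and $|\psi_0'(y)|\le C|y|$.

Let $\Lambda_1$ be the linearizing map of the scalar equation $\dot y=\psi(y)$. It is odd, increasing and unbounded, with $|\Lambda_1(z)|\le|z|$ and $\Lambda_1(z)=z+O(z^2)$. Choose $\rho$ with $\Lambda_1(\rho\delta)\ge R+1$.

In (6), the communities interact only through $\bar\psi_t=\mathrm{avg}_j\psi(y_j(t))=\mathrm{avg}_j\psi_0(y_j(t))$. Define
$$I_t=\eta\sum_{i=t_0}^{t-1}\frac{|\bar\psi_i|}{x_i},\qquad J=\eta\sum_{i=t_0}^{t_\rho}\frac{|\mathrm{avg}_j\psi_0(\Lambda_1(x_iZ_j))|}{x_i}.$$
The $Z_j$ are independent, symmetric, uniformly subgaussian, and asymptotically normal with variance $1/2$. So the average in $J$ has mean zero and standard deviation $O(x_i^2/\sqrt k)$. Hence $\mathbb EJ=O(\rho/\sqrt k)$.

Let $\mathcal E$ be the event that $\mathrm{avg}_jZ_j^4\le2$, that $J+|\bar Z|\le k^{-1/4}$, and that each sign is taken by at least $k/3$ typical communities. Its probability is at least $1-\delta$ for large $k$.

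On $\mathcal E$, Lemma 4.2 and Gronwall's inequality with Lipschitz constant $\kappa$ give
$$|y_c(t)-\Lambda_1(x_tZ_c)|\le x_t\big(o(1)(1+Z_c^2)+|\bar Z|+I_t\big).\tag{15}$$
While $I_t\le1$, the bound on $\psi_0'$ then yields
$$|\bar\psi_t|\le|\mathrm{avg}_j\psi_0(\Lambda_1(x_tZ_j))|+Cx_t^2\big(o(1)+|\bar Z|+I_t\big).$$
Since $\eta\sum_ix_i=O(\rho)$, a second use of Gronwall's inequality gives $I_t\le C_\rho(k^{-1/4}+o(1))$. For large $k_0$, the condition $I_t\le1$ therefore persists. The right side of (15) at $t_\rho$ is then at most $1$ for every typical $c$, and the choice of $\rho$ finishes the proof. ∎

### C.4 Proof of Lemma 4.4

Choose $R$ such that $F_a(y)\ge1-1/(4k)$ whenever $y$ has leader $a$ and margin at least $R$. Let $\mathcal L\subset\mathcal H$ be the set where all margins exceed $R$.

On $\mathcal L$ the leaders are not all equal, because leading entries are positive and columns sum to zero. So under (7), the gap between a leading entry and any other entry of its row grows at rate at least
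$$\Big(1-\frac1{2k}\Big)-\Big(1-\frac1k+\frac1{4k}\Big)=\frac1{4k}.$$
It remains to show that almost every trajectory enters $\mathcal L$.

The divergence of (7) on $\mathcal H$ is $(1-1/k)\sum_{c,a}\partial_aF_a(y_c)$. With $\varphi$ the normal density,
$$\partial_aF_a(y)=\mathbb E\,\varphi\Big(\max_{b\ne a}(y_b+W_b)-y_a\Big).$$
This is always nonnegative. It is at least $\mathbb E\varphi(R+\max_b|W_b|)>0$ if $a$ leads with margin at most $R$. So the divergence is bounded below by a positive constant outside $\mathcal L$.

Consider a bounded set of points whose trajectories never enter $\mathcal L$. By Liouville's formula, the flow multiplies its volume by a factor exponential in time. The field is bounded, so the image stays in a ball whose radius grows linearly. The set must therefore have volume zero. Since $\Lambda$ is a diffeomorphism onto its image, the preimage of this set is also null. ∎

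### C.5 Proof of Lemma 4.5

In this subsection $k$ is fixed, $K\to\infty$, and constants do not depend on $K$. Put $\theta=K\kappa\sim\sqrt{2\log K}$.

**Step 1: $F$ is nearly exponential.** Let $\sum_by_b=0$ and $z=\theta y$. We claim that
$$KF_a(y)\le e^{z_a},\tag{16}$$
and that, when $\|z\|_\infty\le M$,
$$KF_a(y)\ge\exp\big(z_a-z_a^2/(2\theta^2)-C_M\,\mathrm{avg}_bz_b^2\big).\tag{17}$$

The function $F_a$ is the convolution of a Gaussian density with the indicator of a convex set, so it is log-concave [18]. Bounding $\log F_a$ by its tangent at $0$ gives (16).

For (17), let $W^*=\max_bW_b$, which has density $K\varphi\Phi^{K-1}$. Then
$$KF_a(y)=\mathbb E\exp\Big(W^*y_a-\frac{y_a^2}2+\sum_{b\ne a}\log\frac{\Phi(W^*-y_b)}{\Phi(W^*)}\Big).$$
Apply Jensen's inequality and expand the logarithms to second order. The linear terms have expectation $\theta y_a$.

To bound the remainder, let $W_0$ be a further independent standard normal. We have $|(\log\Phi)''(x)|\le C\,\mathbb E[(1+W_0^2)\mathbf 1\{W_0>x\}]$. So the expected remainder is at most
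$$C\sum_by_b^2\cdot\mathbb E\big[(1+W_0^2)\mathbf 1\{W_0+M/\theta>W^*\}\big].$$
By (16) with $K+1$ labels, the event here has probability $O_M(1/K)$. The expectation is therefore $O_M(\log K/K)=O_M(\theta^2/K)$, which proves (17).

**Step 2: the initial direction.** Let $\omega$ be a standard Gaussian in $\mathcal H$ divided by $\sqrt{2(1-1/k)\log K}$. Call a position $(c,a)$ *special* if $\omega_{c,a}>0.9$, and *ordinary* otherwise. With probability $1-o(1)$:

- (a) $\|\omega\|_\infty\le1+o(1)$, and $\mathrm{avg}_a\omega_{c,a}^2=o(1)$ for each $c$.
- (b) There are at most $K^{1/5}$ special positions, and no column contains two.
- (c) Each row $c$ has a column $a$ with $\omega_{c,a}=1+o(1)$ and $\omega_{j,a}=-1/(k-1)+o(1)$ for all $j\ne c$.

To see this, generate the Gaussian from independent columns, each standard Gaussian with zero sum, and subtract their average. That average has order $K^{-1/2}$. Gaussian tails give (a). A position is special with probability $K^{-0.81+o(1)}$. Entries of a column are negatively correlated, so two given positions in it are both special with probability at most $K^{-1.62+o(1)}$. This gives (b). For (c), take the column that maximizes row $c$. Before the subtraction, $\omega_{j,a}+\omega_{c,a}/(k-1)$ is independent of row $c$, so it is $o(1)$ in that column.

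Fix such an $\omega$. By (b), it suffices to show that every row is eventually led by a special position.

Rescale the trajectory of (7) by $z=\theta Y$ and $s=\kappa\tau$. Shift time so that $z(s)\sim e^s\omega$ as $s\to-\infty$. With $Q_{c,a}=KF_a(y_c)$, the flow becomes
$$z_{c,a}'=Q_{c,a}-\mathrm{avg}_jQ_{j,a}.\tag{18}$$

**Step 3: the columns decouple.** Let $\tilde z$ have the same asymptotics and solve (18) with $e^{\tilde z_{c,a}}$ in place of $Q_{c,a}$. Its columns evolve separately, and each sums to zero. By Jensen's inequality,
$$\tilde z_{c,a}'\le H(\tilde z_{c,a}),\qquad H(x)=(1-1/k)\big(e^x-e^{-x/(k-1)}\big).$$
Equality holds when the other entries of the column are equal.

Let $u$ solve $u'=H(u)$ with $u(s)\sim e^s$ at $-\infty$. It blows up at a finite time $s_*$. By comparison, $\tilde z_{c,a}(s)\le u(s+\log r)$ for every $r>\max(\omega_{c,a},0)$.

Fix $s_1<s_*$. By (a) and the zero column sums, $\tilde z$ is bounded on $(-\infty,s_1]$. Each column is a smooth function of $e^s\omega_{\cdot,a}$, by the same linearization as for (7). So $|\tilde z_{\cdot,a}(s)|\le Ce^s|\omega_{\cdot,a}|$, with $C$ depending on $s_1$.

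Put $E(s)=\|z(s)-\tilde z(s)\|_\infty$. While $E(s)\le e^s$, estimates (16), (17) and (a) give
$$E'\le(1+Ce^s)E+o(1)e^{2s}.$$
Since $e^{-s}E(s)\to0$ as $s\to-\infty$, Gronwall's inequality yields $E(s_1)=o(1)$.

Set $T=u(s_*+\log0.95)+2$, which does not depend on $s_1$. At time $s_1$, all ordinary entries of $z$ are at most $T-1$. By (c) and the equality case above, each row maximum $z_c^*$ is at least $u(s_1)-o(1)$. We can make this as large as we wish by taking $s_1$ close to $s_*$.

**Step 4: special entries escape.** By (16) and (18), every entry satisfies $z'\le e^z$. So the ordinary entries stay at most $T$ until $s_2=s_1+e^{-T}$. We claim that during $[s_1,s_2]$, if $z_c^*>T$ is attained in column $a$, then
$$Q_{c,a}\ge c_1\min\{e^{(z_c^*-T)/2},K^{1/5}\}\tag{19}$$
for an absolute constant $c_1>0$.

Define $\theta'\sim\theta$ by $1-\Phi(\theta')=1/K$, and put $r=\min\{(z_c^*-T)/\theta,\ \theta'/4\}$. Label $a$ wins in row $c$ if three independent events occur:

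- $W_a\ge\theta'-r$, which has probability at least $K^{-1}e^{\theta'r-r^2/2}$;
- $W_b\le\theta'$ at all ordinary positions, which has probability at least $1/4$;
- $W_b\le3\theta'/4$ at the other special positions, which has probability $1-o(1)$ by (b).

This proves (19).

The other positions in column $a$ are ordinary, so their values of $Q$ are at most $e^T$. If $s_1$ is close enough to $s_*$, (18) shows that $z_c^*$ grows at a rate of at least one quarter of the right side of (19). For $s_1$ closer still, the minimum in (19) reaches $K^{1/5}$ within time $e^{-T}/2$. Hence $z_c^*(s_2)>T+K^{1/6}$ for all $c$, once $K$ is large.

Now suppose that every row maximum exceeds every ordinary entry by at least $K^{1/6}$. Then ordinary positions have $Q\le K\exp(-K^{1/3}/(4\theta^2))\le1/10$, while row maxima have $Q\ge1$. By (18), ordinary entries grow at rate at most $1/10$, and row maxima grow at rate at least $9/20$. So the separation reached at $s_2$ persists forever, and all leaders remain special. ∎

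## D Proofs of the Theorems

*Proof of Theorem 1.1.* Let $R=R(1/k)$ be given by Lemma 3.2, let $z$ be a standard Gaussian in $\mathcal H$, and fix $\epsilon_0>0$. By Lemma 4.4, there is a $\rho$ such that, with probability at least $1-\epsilon_0$, all margins of $\Lambda(\rho z)$ exceed $R$ and its leaders are given by $a_z$.

By the central limit theorem, $Z$ is tight and $Z^\circ$ converges in law to $z$. By Lemma 4.3(1), $Y(t_\rho)$ converges in law to $\Lambda(\rho z)$.

Consider the two open sets where all margins exceed $R$ and the leader map is, respectively, injective and non-injective. The probabilities that $Y(t_\rho)$ lies in them have lower limits at least $\beta-\epsilon_0$ and $1-\beta-\epsilon_0$. In both cases the leader map is non-constant, since $Y\in\mathcal H$. Lemmas 3.2 and 3.3 show that Louvain reaches the corresponding partition in two sweeps and outputs it. Let $\epsilon_0\to0$ and apply Lemma 4.5. ∎

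*Proof of Theorem 1.2.* The runs share the graph, so their outputs are dependent. We get around this by predicting the labels of a run from its initial labels and its order alone.

Fix $\delta\le1/100$, and let $k_0(\delta)$ be given by Lemma 4.3(2) with $R=R(1/3)$. Vertices visited outside $[N/L,(1-\delta)N]$ receive no prediction.

*Case $k\ge k_0(\delta)$.* If $\mathcal E$ holds and $c$ is typical, predict the leader of $Z_c$ for the vertices of $V_c$. By Lemmas 4.3(2) and 3.2, all predictions are correct w.o.p. A community is atypical with probability at most $2\delta$, so a given vertex lacks a prediction with probability at most $5\delta$. The $Z_c$ are independent and symmetric. Hence two vertices in different communities receive opposite predictions with probability at least $1/2-10\delta-o(1)\ge1/4$.

*Case $k<k_0(\delta)$.* Consider the event that $|Z|<M$ and all margins of $\Lambda(\rho Z^\circ)$ exceed $R(1/k)+1$. As in the previous proof, we can choose $M$ and $\rho$ so that it has probability at least $1-\delta$. On this event, predict the leaders of $\Lambda(\rho Z^\circ)$. By Lemmas 4.3(1) and 3.2, the predictions are correct w.o.p. Again a given vertex lacks one with probability at most $5\delta$.

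The leader map is non-constant, so it separates at least $k-1$ of the $\binom k2$ pairs of communities. Its law is invariant under permutations of the communities. Hence two vertices in different communities receive opposite predictions with probability at least $(1-\delta)(1-3\delta)\cdot2/k\ge1/k$.

*The vote.* Put $\vartheta=1/(2\max\{4,k_0(1/100)\})$. We apply the construction twice to the same runs.

- With $\delta=1/100$, two vertices in different communities receive opposite predictions with probability at least $2\vartheta$.
- With $\delta=\vartheta/20$, two vertices in the same community receive equal predictions with probability at least $1-\vartheta/2$.

The predictions are independent across runs. Take $C=10/\vartheta^2$. By Hoeffding's inequality, for each pair the empirical frequency of the relevant event falls $\vartheta/2$ or more below its mean with probability at most $N^{-5}$. A union bound over the pairs, and over the events that some prediction is wrong, completes the proof. ∎
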